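\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\Db}{\overline{D}}
\newcommand{\one}{\mathbf{1}}

\title[Generic absence of spurious stationary points]{Generic absence of spurious stationary points in the optimal control of autonomous ReLU network informed PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
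We consider tracking problems for $-\Delta y+f(y)=u$ on a smooth bounded domain in $\R^d$, $d\ge2$, with constant control bounds that strictly enclose $0$ and $f(0)$. The smooth nondecreasing function $f$ is replaced by a network whose values are close to those of $f$ and whose slopes obey a fixed bound. The network need not be monotone, and its derivative need not be close to $f'$. For an open and dense set of targets, we prove that all stationary points of the learned problem approach stationary points of the true one as the uniform error tends to zero. This holds whether the bounded slopes come from Clarke's gradient, from backpropagation, or from smoothing the activation function. If $d\ge3$ and the error is small, the two problems have exactly the same number of stationary points. The proof shows that a spurious limit would solve an overdetermined free boundary problem, which has no solution for generic targets. Examples show that the result fails for exceptional targets and for approximations that depend on the space variable.
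\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and motivation}
This paper concerns the stationary points of the problem
\begin{equation}\label{P}\tag{$P_{\cN}$}
\begin{aligned}
&\text{minimize}\quad \tfrac12\|y-g\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2\quad\text{over }(y,u)\in H^1_0(\Omega)\times L^2(\Omega),\\
&\text{subject to}\quad -\Delta y+\cN(y)=u\ \text{ in }\Omega,\qquad u_a\le u\le u_b .
\end{aligned}
\end{equation}
Here $g$ is a target, $\alpha>0$, and $\cN$ is a function of one variable, typically a neural network with the ReLU activation $\sigma(t)=\max(t,0)$. It has been fitted to values of an unknown physical law $f$. The problem one wants to solve is $(P_f)$, and \eqref{P} stands in for it.

Such learning-informed problems were introduced by Dong, Hinterm\"uller and Papafitsoros \cite{DHP20}, who showed that accurate values suffice for the convergence of global minimizers. Numerical methods, however, compute stationary points, and the equations for these contain the derivative of $\cN$. Accordingly, the error bound in \cite[Theorem 2.5]{DHP20} involves a derivative error, and the approximation result \cite[Proposition 3.3]{DHPV} works with convergence in $W^{1,\infty}$. Spurious minima caused by wrong derivatives are also a main reason for derivative-informed training, see for instance \cite{Gong}.

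For ReLU networks the derivative is particularly unreliable. The same authors observed in \cite{DHP22} that smoothing the activation function, which they call canonical smoothing, can create negative slopes that do not become small with the smoothing parameter. This endangers uniqueness of the state. They also noted that backpropagation can return values outside Clarke's gradient, compare \cite{BEGJ,BP}. They therefore designed a method for the nonsmooth problem itself. Its limit points are shown to satisfy conditions that are in general weaker than the desired $B$-stationarity; see \cite{CCMW,DHPV} for these concepts. This leaves a basic question open. If $\cN$ is close to $f$ only in its values, must a stationary point of \eqref{P} be close to a stationary point of $(P_f)$?

Finite-dimensional intuition suggests that it need not be. A discrete state takes finitely many values, and the slopes of $\cN$ at these values can be changed at will by a uniformly small perturbation. We prove that for the PDE the answer is nevertheless positive for generic targets. We assume that $\Omega\subset\R^d$, $d\ge2$, is smooth, that $f$ is smooth and nondecreasing, and that $0,f(0)\in(u_a,u_b)$. We also fix a bound $L$ for the slopes that enter the adjoint equation. Theorem \ref{thm:main} then provides an open and dense set of targets for which the following holds once $\|\cN-f\|_\infty$ is small.
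\begin{itemize}
\item Every stationary point of \eqref{P} is close to a stationary point of $(P_f)$, and conversely. This covers $C$-stationarity, backpropagation and canonical smoothing, and $\cN$ need not be monotone.
\item Stationary states meet the kinks of $\cN$ only on null sets, and each is the only solution of its state equation within the training range. For monotone ReLU networks, $C$-stationarity thus implies $B$-stationarity.
\item If $d\ge3$, the two problems have exactly the same number of stationary points.
\end{itemize}
No second-order condition, smallness of the data or closeness of a starting point is assumed.

The starting observation is that every reasonable slope $\chi$ in the adjoint equation satisfies $\chi\nabla y=\nabla\cN(y)$, and that this identity survives uniform convergence of $\cN$. In the limit, $\chi$ can therefore be wrong only on a \emph{plateau}, that is, a set of positive measure where $\nabla y=0$. Plateaus with a wrong slope do occur for some smooth targets. Since the plateau and the slope on it are free unknowns, the usual transversality arguments do not exclude them. We show instead that at the edge of a plateau the state solves a fourth-order equation with one boundary condition too many. This is incompatible with an explicit, arbitrarily small oscillation in the target.

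Several ideas are borrowed. Our treatment of the free boundary follows the work of Caffarelli, Salazar and Shahgholian on patches of zero gradient \cite{CS,CSS}, see also \cite{PSU}, and an argument of Andersson \cite{And}. That vanishing Cauchy data force extra regularity is a principle used in scattering theory \cite{CV,SS}. The transversality argument for the true problem is in the tradition of \cite{ST,Uhl}, and the integration by parts in Section \ref{sec:avg} is the classical one for differentiating level set integrals.

\subsection{Structure of the paper}
Section \ref{sec:stat} introduces a stationarity concept that contains the ones above and identifies its limits. Section \ref{sec:plateau}, the core of the paper, excludes plateaus with a wrong slope. Section \ref{sec:reg} studies the true problem near its stationary points. The main theorem is proved in Section \ref{sec:main}, and Section \ref{sec:ex} contains the counterexamples.

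\section{Stationarity for ReLU networks and their smoothings}\label{sec:stat}

\subsection{Definition and basic properties}
The following is assumed throughout.

\begin{assumption}\label{ass}
The set $\Omega\subset\R^d$, $d\ge2$, is open, bounded and connected, with $C^\infty$ boundary. The function $f\in C^\infty(\R)$ is nondecreasing. The bounds $u_a,u_b$ are real numbers, and $0$ and $f(0)$ lie in $(u_a,u_b)$. Moreover $\alpha>0$, and $g\in L^q(\Omega)$ for a fixed $q\in(d,\infty)$.
\end{assumption}

We write $\beta:=\frac12$ and
\[
\begin{gathered}
X:=W^{2,q}(\Omega)\cap H_0^1(\Omega),\qquad Y:=H^2(\Omega)\cap H^1_0(\Omega),\\
\Pi(p):=\min\{u_b,\max\{u_a,-p/\alpha\}\}.
\end{gathered}
\]
The space $X$ embeds compactly into $C^1(\Ob)$. For an admissible control $u$, let $S(u)\in X$ solve $-\Delta y+f(y)=u$. These states are uniformly bounded. We fix a compact interval $I$, the training range, whose interior contains the closure of the set of their values. We also fix $L\ge\max_If'$.

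We often use that the gradient of a Sobolev function $v$ vanishes a.e.\ on $v^{-1}(E)$ if $E\subset\R$ is a null set. Elliptic estimates are taken from \cite{GT}, and facts about Lipschitz and Sobolev functions from \cite{EG}.

\begin{definition}\label{def:stat}
A pair $(y,p)\in X^2$ is \emph{stationary} for the target $g$ if it solves the first-order system of $(P_f)$,
\begin{equation}\label{kkt}
-\Delta y+f(y)=\Pi(p),\qquad -\Delta p+f'(y)p=y-g .
\end{equation}
Let $\cN:I\to\R$ be $L$-Lipschitz. A pair $(y,p)\in X^2$ with $y(\Ob)\subset I$ is \emph{$L$-stationary} for $(\cN,g)$ if there is a measurable $\chi$ with $|\chi|\le L$ and
\begin{equation}\label{Lkkt}
-\Delta y+\cN(y)=\Pi(p),\qquad -\Delta p+\chi p=y-g,\qquad \chi\nabla y=\nabla(\cN(y))\quad\text{a.e.\ in }\Omega .
\end{equation}
In both cases the control is $u=\Pi(p)$.
\end{definition}

\begin{remark}\label{rem:notions}
The last condition in \eqref{Lkkt} holds if $\chi=\cN'(y)$ outside the preimage of a null set. For a ReLU network this covers three cases.
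\begin{enumerate}
\item $C$-stationarity \cite{DHPV}, where $\chi(x)$ lies in the Clarke gradient $\partial\cN(y(x))$. Here $L$ only has to bound the Lipschitz constant.
\item Backpropagation with $\sigma'(0):=0$, which returns $\cN'(t)$ for a.e.\ $t$ \cite{BEGJ}.
\item Classical stationarity for a canonical smoothing of the network, which then takes the place of $\cN$. Such smoothings converge uniformly to the network \cite{DHP22}.
\end{enumerate}
In (2) and (3) the slopes are bounded by the product $|W_\ell|\cdots|W_1|$ of the weight matrices, with absolute values taken entrywise. This product stays bounded, for example, along the piecewise affine interpolants of $f$ written with one hidden layer.

The requirement $y(\Ob)\subset I$ is automatic for small $\|\cN-f\|_{C(I)}$ if $\cN$ is nondecreasing on $\R$, or if its input is clipped to $I$. This follows from the comparison principle for the equation with $f$ clipped in the same way.
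\end{remark}

\begin{lemma}\label{lem:strict}
For every admissible $u$, the state $y=S(u)$ satisfies $u_a<f(y)<u_b$ on $\Ob$.
\end{lemma}

\begin{proof}
If $f$ attains the value $u_b$, let $t>0$ be the first point where it does so. Then $w=t-y$ satisfies $-\Delta w+cw=u_b-u\ge0$ with a bounded $c\ge0$, and $w=t$ on $\partial\Omega$. The strong maximum principle gives $w>0$. The lower bound is symmetric.
\end{proof}

\subsection{Limits of stationary points}
Since $\chi$ may be negative, even a bound for the adjoint state needs an argument.

\begin{lemma}\label{lem:compact}
Let $\cN_k$ be $L$-Lipschitz, $\cN_k\to f$ uniformly on $I$, and $g_k\to g$ in $L^q(\Omega)$. Let $(y_k,p_k)$ be $L$-stationary for $(\cN_k,g_k)$. Then a subsequence is bounded in $C^{2,\beta}(\Ob)\times X$ and converges in $C^2(\Ob)\times C^1(\Ob)$ to an $L$-stationary pair for $(f,g)$.
\end{lemma}

\begin{proof}
The $y_k$ are bounded in $X$. Along a subsequence, $\Pi(p_k)\to u$ and $\chi_k\to\chi$ weakly-$*$ in $L^\infty(\Omega)$, and $y_k\to y=S(u)$ in $C^1(\Ob)$. The last condition in \eqref{Lkkt} passes to the limit in distributions. Hence $\chi=f'(y)$ a.e.\ outside $Z:=\{\nabla y=0\}$.

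Suppose that $\|p_k\|_{L^q}\to\infty$ along a subsequence. Then $p_k/\|p_k\|_{L^q}$ is bounded in $X$ and has a uniform limit point $\pi\ne0$ with $-\Delta\pi+\chi\pi=0$. Where $\pi\ne0$ we have $u\in\{u_a,u_b\}$. On $Z$ we have $\Delta y=0$ and thus $u=f(y)\in(u_a,u_b)$ a.e. So $\pi=0$ a.e.\ on $Z$, and $-\Delta\pi+f'(y)\pi=0$ in $\Omega$. Since $f'\ge0$, this gives $\pi=0$, a contradiction.

Consequently $p_k$ is bounded in $X$. The functions $\Delta y_k$ are then uniformly Lipschitz, and Schauder estimates bound $y_k$ in $C^{2,\beta}(\Ob)$. We can now pass to the limit in \eqref{Lkkt}.
\end{proof}

The limit need not solve \eqref{kkt}, because $\chi$ is not identified on $Z$.

\section{Plateaus of stationary states}\label{sec:plateau}

In the local statements of this section, neighbourhoods may shrink from line to line. Functions of class $C^{k,\beta}$ on one side of a $C^1$ hypersurface are extended across it in the same class when needed.

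\subsection{The free boundary}
We use two known results.
\begin{itemize}
\item[(F1)] Let $v\ge0$ solve $\Delta v=F\one_{\{v>0\}}$ near $0$, with $F$ positive and Lipschitz. Suppose that $v(r_k\,\cdot)/r_k^2\to c(x_d^+)^2$ in $C^1_{loc}$ for some $c>0$ and $r_k\to0$. Then $\partial\{v>0\}$ is a $C^{1,a}$ graph near $0$ for some $a>0$. This goes back to \cite{Caf}; for the present form see \cite[Corollary 1.6]{RT}.
\item[(F2)] Let $D$ be one side of a $C^1$ hypersurface $\Gamma$ near $0\in\Gamma$. Let $v\in C^2(\Db)$ satisfy $\Delta v=F$ in $D$ and $v=|\nabla v|=0$ on $\Gamma$. If $F(0)\neq0$ and $F\in C^{k,\beta}$ with $k\ge1$, then $\Gamma$ is of class $C^{k+1,\beta}$ near $0$ \cite{KN}.
\end{itemize}

\begin{proposition}\label{prop:fb}
Near a point $x_0$, let $F\in C^{1,\beta}$ with $F(x_0)\ne0$, let $v\in W^{2,s}$ for all $s<\infty$, and let
\[
\Delta v=F\one_{\{\nabla v\neq0\}} .
\]
\begin{enumerate}
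\item Near $x_0$, almost every point of $\{\nabla v=0\}$ is an interior point of this set.
\item Suppose that $v$ vanishes on an open ball $B$ with $x_0\in\partial B$, but on no neighbourhood of $x_0$. Then, near $x_0$, there is a $C^1$ hypersurface through $x_0$ such that $v=0$ on one side, while $\Delta v=F$ and $v\in C^2(\Db)$ on the other side $D$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $x_0=0$, $F(0)=1$ and $F\ge\frac12$. Put $U:=\{\nabla v\ne0\}$, so that $v\in C^3(U)$. For $x\in U$, the function $v-|\cdot-x|^2/(8d)$ has no local maximum. Indeed, its critical points lie in $U$, where it is strictly subharmonic. By continuity,
\begin{equation}\label{nondeg}
\max_{\partial B_r(x)}v\ge v(x)+\frac{r^2}{8d}\qquad\text{for }x\in\overline U\text{ and small }r .
\end{equation}
At almost every point of $\{\nabla v=0\}$ the gradient is classically differentiable with derivative zero. By \eqref{nondeg} such a point is not in $\overline U$. This proves (1). For (2), let $e_d$ be the outer normal of $B$ at $0$, and note that $0\in\overline U$.

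\emph{Step 1: Growth.} We claim that $\sup_{B_r(x)}|v|\le Cr^2$ for $x\in\partial B$ near $0$ and $r\le r_0$. Otherwise there are such points $x_j$, radii $r_j\to0$ and numbers $M_j\to\infty$ with $\sup_{B_r(x_j)}|v|\le M_jr^2$ for $r_j\le r\le r_0$, and with equality at $r_j$. A subsequence of $v(x_j+r_j\,\cdot)/(M_jr_j^2)$ then converges locally uniformly to a nonzero entire harmonic function that vanishes on a half-space. This is impossible. Interior gradient estimates now give $|\nabla v|\le C_0\operatorname{dist}(\cdot,B)$ near $0$.

\emph{Step 2: Blow-up.} Let $\mathcal V$ be the set of $V\in W^{2,q}_{loc}(\R^d)$ with
\[
V(0)=0,\qquad|\nabla V|\le C_0x_d^+,\qquad\Delta V=\one_{\{\nabla V\neq0\}} .
\]
It is compact in $C^1_{loc}$. Indeed, a limit satisfies $\Delta V=1$ where $\nabla V\ne0$, and $\Delta V=0$ holds a.e.\ on the rest. For the same reason, $v_r:=v(r\,\cdot)/r^2$ converges along a sequence $r\to0$ to some $V_0\in\mathcal V$.

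The set $\mathcal V$ is invariant under quadratic rescaling and under translations orthogonal to $e_d$. Fix $e\perp e_d$ and let $M:=\max_{V\in\mathcal V}\partial_eV(e_d)$. Then $\partial_eV\le Mx_d$ in $\{x_d>0\}$ for all $V\in\mathcal V$. Suppose that $M>0$, and let $V$ be a maximizer. In $\{x_d>0\}$, the function $\partial_eV-Mx_d\le0$ is harmonic near each of its zeros, because $\nabla V\ne0$ there. Hence it vanishes identically. Then $V(e_d+se)=V(e_d)+Ms$ for all $s$, which contradicts $|V|\le C_0x_d^2$.

As $e$ was arbitrary, $V_0$ depends only on $x_d$. It is convex, and it is positive for $x_d>0$ by \eqref{nondeg}. Therefore $V_0=\frac12(x_d^+)^2$.

\emph{Step 3: Sign.} Take $r$ small in the above sequence and put $h:=2\partial_dv_r-|\nabla v_r|^2$. The same expression for $V_0$ is nonnegative on $\overline B_1$, so $h>-1/(8d)$ there. In $U_r:=\{\nabla v_r\neq0\}\cap B_1$ we have
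\[
\Delta h=-2|D^2v_r|^2+O(r)\le-\frac2dF(r\,\cdot)^2+O(r)\le-\frac1d .
\]
For $x\in U_r\cap B_{1/2}$, the function $h+|\cdot-x|^2/(2d)$ is superharmonic in $U_r$ and nonnegative on $\partial U_r$. Thus $h(x)\ge0$, and so $\partial_dv_r\ge0$ in $B_{1/2}$.

Write $x=(x',x_d)$ and let $Q:=\{|x'|<\frac14,\ |x_d|<\frac14\}$. The function $v_r$ vanishes near the bottom of $Q$, so $v_r\ge0$ in $Q$. Suppose that $v_r$ equals a constant $c$ on a ball in $Q$. Then $v_r\le c$ on the connected open set of points of $Q$ in or vertically below that ball. Since $v_r$ is subharmonic, it equals $c$ on this set, and so $c=0$. By (1), the set $\{\nabla v=0,\ v>0\}$ is therefore null near $0$. Hence $\Delta v=F\one_{\{v>0\}}$ there.

By (F1), $D=\{v>0\}$ is locally one side of a $C^{1,a}$ graph. The derivatives $\partial_iv$ vanish on the graph and have bounded Laplacians in $D$. They are thus of class $C^1(\Db)$ by \cite[Section 8.11]{GT}.
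\end{proof}

\subsection{An obstruction to vanishing Cauchy data}
For an integer $m\ge4$ define
\begin{equation}\label{R}
R_m(x):=\sum_{k\ge1}r_k^{m+\beta}\varphi(x/r_k),\qquad r_k:=2^{-k^2},\qquad\varphi(x):=\cos x_1+2\cos x_2 .
\end{equation}
This lacunary series belongs to $C^{m,\beta}(\R^d)$. The next lemma shows that no choice of a free boundary can absorb its oscillations.

\begin{lemma}\label{lem:obstruction}
Let $m\ge4$, and let $D$ be one side of a $C^{m,\beta}$ hypersurface $\Gamma$ near $x_0\in\Gamma$. Let $w\in C^{m+4,\beta}(\Db)$ vanish on $\Gamma$ together with all its derivatives of order at most three. Then there is no $c\ne0$ such that $\Delta^2w-cR_m\in C^{m+1,\beta}(\Db)$ near $x_0$.
\end{lemma}

\begin{proof}
Suppose that there is such a $c$. Subtract from $R_m$ its Taylor polynomial of degree $m$ at $x_0$, evaluate at $x_0+r_kx$, and divide by $r_k^{m+\beta}$. For bounded $x$, the $j$-th term of \eqref{R} contributes $O((r_k/r_j)^{1-\beta})$ if $j<k$, and $O((r_j/r_k)^\beta)$ if $j>k$. The sum of these contributions tends to zero. Along a subsequence, $x_0/r_k\to\theta$ modulo $2\pi\mathbb Z^d$. The rescaled remainders then converge locally uniformly to $\varphi(x+\theta)$ plus a polynomial.

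Choose coordinates with $x_0=0$ and $D=\{x_d>\gamma(x')\}$, where $\gamma(0)=0$ and $\nabla\gamma(0)=0$. Let $T$ be the Taylor polynomial of $w$ of degree $m+4$, and put $\kappa:=m+4+\beta$. Then $|\partial^\mu(w-T)|\le C|x|^{\kappa-|\mu|}$ for $|\mu|\le5$. A further subsequence of $r_k^{-\kappa}(w-T)(r_k\,\cdot)$ therefore converges in $C^4_{loc}$ to a function $W$ whose derivatives up to order four grow polynomially. In $H:=\{x_d>0\}$ we obtain
\begin{equation}\label{Weq}
\Delta^2W=c\cos(\xi_1\cdot x+\theta_1)+2c\cos(\xi_2\cdot x+\theta_2)+\text{a polynomial},
\end{equation}
where $\xi_1,\xi_2$ are orthonormal.

We claim that $\partial^\mu W=0$ on $\partial H$ for $|\mu|\le2$. By the hypothesis on $w$, we have $\partial^\mu T=O(|x'|^{\kappa-|\mu|})$ and $\partial_d\partial^\mu T=O(|x'|^{m+1+\beta})$ on $\Gamma$. Let $\gamma_m$ be the Taylor polynomial of $\gamma$ of degree $m$, so that $\gamma-\gamma_m=O(|x'|^{m+\beta})$. Expanding in the last variable gives
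\[
\partial^\mu T(x',\gamma_m(x'))=\partial^\mu T(x',\gamma(x'))+O(|x'|^{2m+2\beta}),
\]
and $2m+2\beta>\kappa$ because $m\ge4$. The left-hand side is thus a polynomial of size $O(|x'|^{\kappa-|\mu|})$. Since $\kappa$ is not an integer, it is even $o(|x'|^{\kappa-|\mu|})$. Hence $\partial^\mu(w-T)=-\partial^\mu T=o(|x'|^{\kappa-|\mu|})$ on $\Gamma$, which proves the claim.

For $a\in C_c^\infty(\R^{d-1}\setminus\{0\})$ let
\[
h(x):=x_d\int_{\R^{d-1}}a(\zeta)e^{-i\zeta\cdot x'-|\zeta|x_d}\,d\zeta .
\]
This function is biharmonic, vanishes on $\partial H$, and decays rapidly in $\overline H$ together with its derivatives. Green's formula gives
\[
\int_Hh\,\Delta^2W=\int_{\partial H}\big(h\,\partial_\nu\Delta W-\partial_\nu h\,\Delta W+\Delta h\,\partial_\nu W-W\partial_\nu\Delta h\big)=0 .
\]
On the other hand, polynomials integrate to zero against $h$, since $a$ vanishes near $0$. For $|\xi|=1$, Fourier inversion gives
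\[
\int_Hh\,e^{i\xi\cdot x}\,dx=\frac{(2\pi)^{d-1}a(\xi')}{(|\xi'|-i\xi_d)^2},
\]
and the denominator has modulus one.

If $\xi_2'\ne0$, take $a$ supported in a small neighbourhood of $\xi_2'$, with $a(\xi_2')=1$. In \eqref{Weq}, the frequency $\xi_2$ then contributes a term of modulus $(2\pi)^{d-1}|c|$. The frequency $-\xi_2$ contributes nothing. At most one of $\pm\xi_1$ contributes, with half that modulus. If $\xi_2'=0$, then $\xi_1'\neq0$, and we choose $a$ so that only $\xi_1$ contributes. In both cases $\int_Hh\,\Delta^2W\ne0$, a contradiction.
\end{proof}

\subsection{Exclusion of spurious limits}

\begin{theorem}\label{thm:plateau}
Let Assumption \ref{ass} hold, and let $g=g_0+\eta R_m$ with $g_0\in C^\infty(\Ob)$, $m\ge4$ and $\eta\ne0$. Suppose that the critical points of $g$ in $\Omega$ are isolated. Then every $L$-stationary pair for $(f,g)$ is stationary.
\end{theorem}

\begin{proof}
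Let $(y,p)$ be $L$-stationary, and put
\[
Z:=\{x\in\Omega:\nabla y(x)=0\},\qquad F:=f'(y)p-y+g .
\]
Since $\Delta p$ is bounded, $p\in W^{2,s}(\Omega)$ for all $s<\infty$, and $y,p,F\in C^{1,\beta}(\Ob)$. Outside $Z$ we have $\Delta p=F$ a.e. On $Z$ we have $\Pi(p)=f(y)$ a.e., and so $p=-\alpha f(y)$ by Lemma \ref{lem:strict}. It follows that $\nabla p=0$ and $\Delta p=0$ a.e.\ on $Z$. Altogether,
\begin{equation}\label{peq}
\Delta p=F\one_{\Omega\setminus Z}=F\one_{\{\nabla p\ne0\}} .
\end{equation}
If $F=0$ a.e.\ on $Z$, then \eqref{kkt} holds. We assume that $Z\cap\{F\ne0\}$ has positive measure and derive a contradiction.

By \eqref{peq}, the relatively closed sets $Z$ and $\{\nabla p=0\}$ agree in $\{F\neq0\}$ up to a null set, so they have the same interior there. Proposition \ref{prop:fb}(1) shows that almost every point of $Z\cap\{F\ne0\}$ lies in $\operatorname{int}Z$. On a component $O$ of $\operatorname{int}Z$, the functions $y=t$ and $p=p_0=-\alpha f(t)$ are constant. Near every point of $\overline O\cap\Omega$ the control bounds are inactive, so that
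\begin{equation}\label{yeq}
\Delta y=f(y)+p/\alpha,\qquad y\in C^{3,\beta}.
\end{equation}

We will find a piece $\Gamma$ of the boundary of some component $O$ such that
\begin{equation}\label{goal}
\Gamma\in C^{m,\beta},\qquad \Delta p=F\text{ in }D,\qquad p\in C^{m+2,\beta}(\Db),\qquad y\in C^{m+4,\beta}(\Db),
\end{equation}
where $O$ lies on one side of $\Gamma$ and $D$ is the other side. For this we use boundary Schauder theory, applied to derivatives of order $l$, in the following form.
\begin{itemize}
\item[(S)] Let $\Gamma\in C^{j,\beta}$ with $j\ge2$, and let $v\in C^l(\Db)$ satisfy $D^lv=0$ on $\Gamma$. If $\Delta v\in C^{j+l-2,\beta}(\Db)$, then $v\in C^{j+l,\beta}(\Db)$.
\end{itemize}
By \eqref{yeq}, the derivatives of $y$ of orders one to three vanish on any such $\Gamma$.

\emph{Case 1: $F(x_1)\ne0$ for some component $O$ and some $x_1\in\partial O\cap\Omega$.} Take a point of $O$ close to $x_1$, and let $B$ be the largest ball around it in $O$. This ball touches $\partial O$ at a point $x_0$ with $F(x_0)\ne0$. The function $v=p-p_0$ vanishes on $B$. It vanishes on no neighbourhood of $x_0$, since otherwise $x_0\in\operatorname{int}Z$. Proposition \ref{prop:fb}(2) provides $\Gamma$ and $D$, and by \eqref{peq} the side opposite to $D$ lies in $O$.

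Suppose that $y,p\in C^{k,\beta}(\Db)$ with $1\le k\le m$, as is true for $k=1$. Then $F\in C^{k,\beta}(\Db)$, and (F2) gives $\Gamma\in C^{k+1,\beta}$. By (S) with $l=1$ we get $y,p\in C^{k+2,\beta}(\Db)$. Induction yields $\Gamma\in C^{m+1,\beta}$ and $y,p\in C^{m+2,\beta}(\Db)$. Now (S), applied to $y$ with $j=m+1$ and $l=3$, gives \eqref{goal}.

\emph{Case 2: $F=0$ on $\partial O\cap\Omega$ for every component $O$.} A connected open subset of $\{F\ne0\}$ then either lies in one component or meets $Z$ in a null set. Fix a component $O$ that meets $\{F\ne0\}$. On $O$ the adjoint equation reads $F=(f'(t)-\chi)p_0$. Hence $p_0\neq0$, and so $\overline O\subset\Omega$. The compact set $\partial O$ is infinite because $d\ge2$. It therefore contains a point $x_0$ with $\nabla g(x_0)\ne0$.

Since $F-g$ is constant on $O$, we have $\nabla F(x_0)=\nabla g(x_0)$. Thus $\Gamma:=\{F=0\}$ is a $C^1$ graph that splits a neighbourhood of $x_0$ into two connected sides. One side meets $O$ and hence lies in $O$. The other side $D$ does not lie in $Z$, as $x_0\notin\operatorname{int}Z$. It therefore meets $Z$ in a null set, and $\Delta p=F$ in $D$. Moreover, $g$ is constant on $\Gamma\subset\overline O$, so $\Gamma\in C^{m,\beta}$.

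Repeated use of (S) with $l=1$ gives $y,p\in C^{m+1,\beta}(\Db)$. If $D^{l-1}v=0$ on $\Gamma$, then $D^lv=(\partial_\nu^lv)\,\nu^{\otimes l}$ there. Consequently $D^2p=F\,\nu\otimes\nu=0$ on $\Gamma$, and (S) with $j=m$ and $l=2$ gives $y,p\in C^{m+2,\beta}(\Db)$. Next, \eqref{yeq} implies
\begin{equation}\label{bilap}
\Delta^2y=F/\alpha+f'(y)\Delta y+f''(y)|\nabla y|^2\quad\text{in }D .
\end{equation}
The right-hand side vanishes on $\Gamma$, so $D^4y=0$ on $\Gamma$. Now (S) with $j=m$ and $l=4$ gives \eqref{goal}.

In both cases \eqref{goal} and \eqref{bilap} hold. They show that $\Delta^2y-(\eta/\alpha)R_m\in C^{m+2,\beta}(\Db)$. This contradicts Lemma \ref{lem:obstruction} for $w=y-t$.
\end{proof}

\section{Regular stationary points of the true problem}\label{sec:reg}

\subsection{Definition and genericity}
Write \eqref{kkt} as $\cE(y,p)=0$, where
\[
\cE(y,p):=\big(-\Delta y+f(y)-\Pi(p),\ -\Delta p+f'(y)p-y+g\big).
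\]

\begin{definition}
A stationary pair $(\bar y,\bar p)$ is \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] $\nabla\bar p\ne0$ wherever $-\bar p/\alpha\in\{u_a,u_b\}$.
\item[(R2)] $\partial_\nu\bar y$ and its tangential gradient have no common zero on $\partial\Omega$.
\item[(R3)] $D^2\bar y$ is invertible at every critical point of $\bar y$ in $\Omega$.
\item[(R4)] With $\mathcal I:=\{u_a<-\bar p/\alpha<u_b\}$, the following operator is injective on $X^2$:
\[
A(z,\pi):=\big(-\Delta z+f'(\bar y)z+\alpha^{-1}\one_{\mathcal I}\pi,\ -\Delta\pi+f'(\bar y)\pi+f''(\bar y)\bar pz-z\big).
\]
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:local}
Let $(\bar y,\bar p)$ be regular.
\begin{enumerate}
\item There are $c>0$ and a closed ball $\cO$ around $\bar y$ in $C^2(\Ob)\cap H^1_0(\Omega)$ with the following property. All $y\in\cO$ have the same finite number of critical points in $\Omega$, and $|\nabla y|\ge c\rho_y$. Here $\rho_y$ is the distance to the union of $\partial\Omega$ and these points.
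\item For pairs $(y_i,p_i)\in X^2$ that are uniformly close to $(\bar y,\bar p)$,
\begin{equation}\label{stab}
\|y_1-y_2\|_{L^2}+\|p_1-p_2\|_{L^2}\le C\|\cE(y_1,p_1)-\cE(y_2,p_2)\|_{Y^*\times Y^*}.
\end{equation}
\item Stationary pairs, for any target, that are close to $(\bar y,\bar p)$ in $C^2(\Ob)\times C^1(\Ob)$ are regular.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\nabla\bar y(x_0)=0$ with $x_0\in\partial\Omega$. By (R2) there is a smooth vector field $\tau$, tangent to $\partial\Omega$, with $\partial_\nu(\tau\cdot\nabla\bar y)(x_0)\ne0$. Since $\tau\cdot\nabla y=0$ on $\partial\Omega$, we get $|\nabla y|\ge c\operatorname{dist}(\cdot,\partial\Omega)$ near $x_0$ for all $y$ close to $\bar y$. Near the other boundary points this bound is obvious. In the interior, the claim follows from (R3) and the inverse function theorem.

(2) The operator $-\Delta:L^2(\Omega)\to Y^*$ is an isomorphism. Hence $A:L^2(\Omega)^2\to(Y^*)^2$ is Fredholm of index zero. Its kernel lies in $X^2$ by elliptic regularity, so $A$ is invertible. The difference of the values of $\cE$ equals $\tilde A(y_1-y_2,p_1-p_2)$, where $\tilde A$ has difference quotients as coefficients. These are uniformly close to the coefficients of $A$, except for the quotient of $\Pi$. That quotient is bounded, and by (R1) it differs from $-\one_{\mathcal I}/\alpha$ only on a set of small measure. Since $Y$ embeds into $L^r(\Omega)$ for some $r>2$, the norm of $\tilde A-A$ is small.

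(3) Conditions (R1)--(R3) persist, by the proof of (1). If (R4) failed along a convergent sequence, normalized kernel elements would have a nonzero limit point in the kernel of $A$. Here we use that the functions $\one_{\mathcal I}$ converge a.e.\ by (R1).
\end{proof}

\begin{proposition}\label{prop:generic}
Let $\cG$ be the set of targets all of whose stationary pairs are regular. Then $\cG$ is open in $L^q(\Omega)$, and $\cG\cap C^\infty(\Ob)$ is dense in $C^\infty(\Ob)$.
\end{proposition}

\begin{proof}
Openness follows from Lemmas \ref{lem:compact} and \ref{lem:local}(3). For density we use two properties of a Lipschitz map from $\R^n$ to $\R^n$. It maps null sets to null sets, and it has an invertible derivative at every preimage of almost every point.

\emph{Step 1: Reduction to finite dimensions.} For $p\in X$ put $y=S(\Pi(p))$ and $K(p):=y-f'(y)p$. Then \eqref{kkt} reads
\[
G(p):=\Delta p+K(p)=g .
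\]
Fix $g_0\in C^\infty(\Ob)$. The set $\Sigma:=G^{-1}(g_0)$ is compact in $X$, and the solutions for nearby targets are close to $\Sigma$. The map $K:X\to W^{1,q}(\Omega)$ is Lipschitz on bounded sets. Since we work only near $\Sigma$, we make it globally Lipschitz by composing it with a retraction onto a large ball.

Given a small $\delta>0$, choose a finite-rank operator $T:W^{1,q}(\Omega)\to C^\infty(\Ob)$ with $\|v-Tv\|_{L^q}\le\delta\|v\|_{W^{1,q}}$. Let $E\subset C^\infty(\Ob)$ be a space of finite dimension $n$ that contains its range. For $\eta\in E$, the contraction principle gives a unique solution $p_\eta\in X$ of
\[
\Delta p+(\mathrm{Id}-T)K(p)=g_0+\eta .
\]
It is Lipschitz in $\eta$ and locally bounded in $W^{3,q}(\Omega)\subset C^2(\Ob)$. With $C$ independent of $\delta$ and $E$,
\begin{equation}\label{shift}
\|p_{\eta+\Delta h}-p_\eta-h\|_X\le C\delta\|h\|_X\qquad\text{if }h\in X,\ \Delta h\in E .
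\end{equation}
The map $\Theta(\eta):=\eta+TK(p_\eta)$ is Lipschitz from $E$ to $E$. For $\xi\in E$, the solutions of $G(p)=g_0+\xi$ are exactly the $p_\eta$ with $\Theta(\eta)=\xi$.

\emph{Step 2: Variations.} Consider the maps
\begin{align*}
\Psi_1(p,x)&:=(p(x)+\alpha\hat u,\nabla p(x))\in\R^{d+1},&&x\in\Ob,\quad\hat u\in\{u_a,u_b\},\\
\Psi_2(p,x)&:=(\partial_\nu y(x),\nabla_{\partial\Omega}\partial_\nu y(x))\in\R^{d},&&x\in\partial\Omega,\\
\Psi_3(p,x)&:=\nabla y(x)\in\R^d,&&x\in\Omega,
\end{align*}
where $\Psi_2$ is read in local charts. For $p$ near $\Sigma$ the bounds are inactive in a fixed neighbourhood $\mathcal C$ of $\partial\Omega$, because $u_a<0<u_b$. By elliptic regularity, each $\Psi_j$ is then Lipschitz in $p\in X$, uniformly in $x$, and $\Psi_j(p_\eta,x)$ is locally Lipschitz in $(\eta,x)$.

Let $(p_0,x_0)$ be a zero of $\Psi_j$ with $p_0\in\Sigma$, and let $y_0$ be the state of $p_0$. We claim that there are a subspace $X_0\subset X$ and a linear bijection $\Lambda$ from $X_0$ onto the target space of $\Psi_j$ such that
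\begin{equation}\label{probe}
\Psi_j(p+h,x)-\Psi_j(p,x)=\Lambda h+o(\|h\|_X)\quad\text{as }(p,x,h)\to(p_0,x_0,0),\ h\in X_0 .
\end{equation}
For $j=1$ this is clear, since $x_0\in\Omega$. For $j=2,3$ we take $h$ supported in $\mathcal C$. Then $y$ changes by $z_h+o(\|h\|_X)$ in $C^2(\Ob)$, where $z_h\in X$ solves $(-\Delta+f'(y_0))z_h=-h/\alpha$. It remains to see that the relevant derivatives of $z_h$ at $x_0$ can be prescribed.

For $j=2$, choose a smooth $z$ supported near $x_0$, with $z=\Delta z=0$ on $\partial\Omega$ and with $\partial_\nu z$ prescribed near $x_0$. Then $z=z_h$ for $h=-\alpha(-\Delta+f'(y_0))z\in X$. For $j=3$, suppose that $e\cdot\nabla z_h(x_0)=0$ for all $h\in C_c^\infty(\mathcal C\cap\Omega)$. Define $\zeta\in L^{q'}(\Omega)$ by
\[
\int_\Omega\zeta\,(-\Delta+f'(y_0))z=e\cdot\nabla z(x_0)\qquad\text{for all }z\in X.
\]
It vanishes in $\mathcal C\cap\Omega$ and solves the homogeneous equation in the connected set $\Omega\setminus\{x_0\}$. Unique continuation gives $\zeta=0$, and so $e=0$. This proves the claim.

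\emph{Step 3: Conditions (R1)--(R3).} For $j=1,2$ the zeros with $p_0\in\Sigma$ form a compact set, so finitely many spaces $X_0$ suffice. We perturb them slightly so that they consist of smooth functions, take $\delta$ small, and include the spaces $\Delta X_0$ in $E$. Write $\eta=\eta'+\Delta h$, with $h\in X_0$ and $\eta'$ in a complement of $\Delta X_0$. By \eqref{shift} and \eqref{probe}, the map $h\mapsto\Psi_j(p_\eta,x)-\Lambda h$ locally has Lipschitz constant below $1/(2\|\Lambda^{-1}\|)$. The contraction principle shows that the zeros of $\Psi_j(p_\eta,x)$ with $p_\eta$ near $\Sigma$ locally form a Lipschitz graph $h=h(\eta',x)$.

For $j=1,2$ this graph has dimension $n-1$. Its projection to $E$ is null, and so is the image of that projection under $\Theta$. Thus (R1) and (R2) hold at all stationary pairs for $g_0+\xi$, for a.e.\ small $\xi\in E$. We replace $g_0$ by such a target. These two conditions then hold for all nearby targets, and the critical points in $\Omega$ of the states stay in a compact subset of $\Omega$.

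We can therefore repeat the construction for $j=3$. Now the graph has dimension $n$. If $\nabla y(x)=0$ and $D^2y(x)e=0$ with $e\ne0$, then $h(\eta',x+se)-h(\eta',x)=o(s)$. So the Lipschitz map $(\eta',x)\mapsto\eta$ has no invertible derivative at this point. The corresponding $\eta$ form a null set, and (R3) holds for a.e.\ small $\xi$.

\emph{Step 4: Condition (R4).} For a.e.\ small $\xi$, the derivative $\Theta'(\eta)$ is invertible whenever $\Theta(\eta)=\xi$. By (R1), $K$ is Fr\'echet differentiable at $p=p_\eta$. Hence $p_\eta$ has the derivative $B:=(\Delta+(\mathrm{Id}-T)K'(p))^{-1}|_E$, and $\Theta'(\eta)=G'(p)B$. Let $A(z,\pi)=0$. Then $G'(p)\pi=0$, so $\pi=B\dot\eta$ with $\dot\eta:=-TK'(p)\pi\in E$. It follows that $\Theta'(\eta)\dot\eta=0$. Therefore $\pi=0$, and then $z=0$.
\end{proof}

\subsection{Averaging of derivative errors}\label{sec:avg}
For $0<\epsilon<\frac14$ put
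\[
\omega(\epsilon):=\epsilon\quad\text{if }d\ge3,\qquad\omega(\epsilon):=\epsilon\log(1/\epsilon)\quad\text{if }d=2 .
\]

\begin{lemma}\label{lem:avg}
Let $\cO$ be as in Lemma \ref{lem:local}. Let $e:\R\to\R$ be $2L$-Lipschitz with $|e|\le\epsilon$.
\begin{enumerate}
\item For $y\in\cO$ and $\phi,\psi\in Y$,
\[
\Big|\int_\Omega e'(y)\phi\psi\Big|\le C\omega(\epsilon)\|\phi\|_Y\|\psi\|_Y .
\]
If $d\ge3$, the norms may be replaced by those of $H^1(\Omega)$.
\item Let $d\ge3$. Let $y_1,y_2\in\cO$ and $p\in X$ have norms at most $M$ in $C^{2,\beta}(\Ob)$ and $X$, respectively. Then, with $z:=y_1-y_2$ and $\psi\in Y$,
\[
\Big|\int_\Omega(e'(y_1)-e'(y_2))p\psi\Big|\le\min\big\{C\|z\|_{H^1}\|\psi\|_{H^1},\ o(1)\|z\|_Y\|\psi\|_Y\big\}.
\]
Here $o(1)\to0$ as $\epsilon\to0$, uniformly for fixed $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\nabla y\ne0$ a.e., the function $e'(y)$ is defined a.e. Write $\rho=\rho_y$ and $b_\lambda:=\nabla y/(|\nabla y|^2+\lambda)$ for $\lambda\ge0$. Then $|b_\lambda|\le C/\rho$ and $|\operatorname{div}b_\lambda|\le C/(\rho^2+\lambda)$. Hardy's inequalities at the boundary and at points give, uniformly for $y\in\cO$,
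\begin{equation}\label{hardy}
\|\phi/\rho\|_{L^r}\le C\|\nabla\phi\|_{L^r}\qquad\text{for }\phi\in W_0^{1,r}(\Omega),\ 1<r<d .
\end{equation}

(1) We have $e'(y)=b_\epsilon\cdot\nabla(e(y))+\epsilon\,e'(y)/(|\nabla y|^2+\epsilon)$. Integration by parts yields
\[
\Big|\int_\Omega e'(y)\phi\psi\Big|\le C\epsilon\int_\Omega\Big(\frac{|\nabla(\phi\psi)|}{\rho}+\frac{|\phi\psi|}{\rho^2+\epsilon}\Big).
\]
For $d\ge3$ we apply \eqref{hardy} with $r=2$. For $d=2$ we use Hardy's inequality near the boundary. Near the critical points we use $Y\subset W^{1,4}(\Omega)\subset L^\infty(\Omega)$. There $1/\rho$ is bounded in $L^{4/3}$, and the integral of $1/(\rho^2+\epsilon)$ is $O(\log(1/\epsilon))$.

(2) By mollification and dominated convergence we may assume that $e$ is smooth. Put $w:=zp\psi$. The integral in question is the mean over $s\in[0,1]$ of
\begin{equation}\label{second}
\int_\Omega e''(y)w=-\int_\Omega e'(y)\operatorname{div}(wb_0),\qquad y=y_2+sz\in\cO .
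\end{equation}
This identity follows by integrating by parts with $b_\lambda$ and letting $\lambda\to0$, since
\[
|\operatorname{div}(wb_\lambda)|\le C\big(|\nabla z|+|z|/\rho\big)\big(|\nabla\psi|+|\psi|/\rho\big).
\]
Together with \eqref{hardy}, this also gives the first bound.

For the second bound, consider \eqref{second} along any sequence with $\epsilon\to0$, where $y,p$ are bounded as stated and $z,\psi$ are arbitrary functions bounded in $Y$. Along a subsequence, $y$ converges in $C^2$, $p$ converges in $C^1$, and $z,\psi$ converge a.e.\ together with their gradients. Hence $\operatorname{div}(wb_0)$ converges a.e. By \eqref{hardy} it is bounded in $L^{r/2}(\Omega)$ for some $r>2$, so it converges in $L^1(\Omega)$. By (1), $e'(y)\to0$ weakly-$*$ in $L^\infty(\Omega)$. Thus \eqref{second} tends to zero, which proves the claim.
\end{proof}

\section{Stationary points of the learned problem}\label{sec:main}

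\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and let $I$ and $L$ be as in Section \ref{sec:stat}. There is an open and dense set $\cG_L\subset L^q(\Omega)$, whose intersection with $C^\infty(\Ob)$ is open and dense in $C^\infty(\Ob)$, with the following property.

For $g\in\cG_L$, problem $(P_f)$ has finitely many stationary pairs $(\bar y_i,\bar p_i)$, $i=1,\dots,n$. There are $\epsilon_0,C>0$ such that the following hold for every $L$-Lipschitz function $\cN:I\to\R$ with $\|\cN-f\|_{C(I)}\le\epsilon$, where $0<\epsilon\le\epsilon_0$.
\begin{enumerate}
\item Every $L$-stationary pair $(y,p)$ for $(\cN,g)$ satisfies, for some $i$,
\begin{equation}\label{rate}
\|y-\bar y_i\|_{L^2}+\|p-\bar p_i\|_{L^2}+\|\Pi(p)-\Pi(\bar p_i)\|_{L^2}\le C\omega(\epsilon).
\end{equation}
Conversely, for every $i$ there is an $L$-stationary pair that satisfies \eqref{rate}.
\item For every $L$-stationary pair, $y$ has finitely many critical points in $\Omega$. For a.e.\ $x$, the function $\cN$ is differentiable at $y(x)$ and $\chi(x)=\cN'(y(x))$. Moreover, $y$ is the only solution with values in $I$ of the state equation of \eqref{P} for the control $\Pi(p)$.
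\item If $d\ge3$, there are exactly $n$ pairs that are $L$-stationary for $(\cN,g)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cG_L$ be the set of targets $g$ such that every $L$-stationary pair for $(f,g)$ is stationary and regular.

\emph{Step 1: Openness.} Let $g_k\to g\in\cG_L$, and let $(y_k,p_k)$ be $L$-stationary for $(f,g_k)$. By Lemma \ref{lem:compact}, a subsequence converges in $C^2\times C^1$ to a regular stationary pair. By Lemma \ref{lem:local}(1), eventually $\nabla y_k\ne0$ a.e., and so $\chi_k=f'(y_k)$. These pairs are thus stationary, and they are regular by Lemma \ref{lem:local}(3). Hence no sequence outside $\cG_L$ converges to $g$.

\emph{Step 2: Density.} By Proposition \ref{prop:generic}, it suffices to approximate a smooth $g_0\in\cG$ in $C^m(\Ob)$ for each $m\ge4$. Put
\[
g(x):=g_0(x)+a\cdot x+\eta R_m(x)
\]
with a small $\eta\ne0$. By Sard's theorem we can choose $a\in\R^d$ so small that $g\in\cG$, and such that all critical points of $g$ are nondegenerate. Theorem \ref{thm:plateau} shows that $g\in\cG_L$. By Step 1, all smooth functions close to $g$ in $C^m(\Ob)$ also lie in $\cG_L$. This proves density in $C^\infty(\Ob)$, and hence in $L^q(\Omega)$.

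\emph{Step 3: Localization and the error bound.} Fix $g\in\cG_L$. The stationary pairs form a compact set and are isolated by \eqref{stab}, so there are finitely many. By Lemma \ref{lem:compact}, the $L$-stationary pairs for $(\cN,g)$ are uniformly bounded in $C^{2,\beta}(\Ob)\times X$ for small $\epsilon$. By the same lemma, their distance in $C^2\times C^1$ to the set of stationary pairs tends to zero with $\epsilon$, uniformly in $\cN$.

In particular, $y$ lies in the ball $\cO$ around some $\bar y_i$. This gives the first two assertions in (2). Let $e:=\cN-f$, extended by constants outside $I$. Then
\begin{equation}\label{residual}
\cE(y,p)=-\big(e(y),\,e'(y)p\big).
\end{equation}
By Lemma \ref{lem:avg}(1), the right-hand side has norm at most $C\omega(\epsilon)$ in $Y^*\times Y^*$. Now \eqref{rate} follows from \eqref{stab}.

\emph{Step 4: Uniqueness of the state.} Let $\tilde y$ be another solution with values in $I$ for the control $\Pi(p)$. It is uniformly bounded in $C^{2,\beta}(\Ob)$, and $\|\tilde y-y\|_{H^1}\le C\epsilon$ because $f$ is monotone. Hence $\tilde y\in\cO$ for small $\epsilon$. The difference $z=\tilde y-y$ satisfies $|\Delta z|\le L|z|$. Testing its equation with $z$ and using Lemma \ref{lem:avg}(1), we get
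\[
\|\nabla z\|_{L^2}^2\le-\int_0^1\!\!\int_\Omega e'(y+sz)z^2\,dx\,ds\le C\omega(\epsilon)\|z\|_Y^2\le C\omega(\epsilon)\|z\|^2_{L^2}.
\]
Thus $z=0$ for small $\epsilon$.

\emph{Step 5: Existence.} Fix small disjoint closed balls $\mathcal B_i\subset C(\Ob)^2$ around the stationary pairs, such that their first components take values in $I$. Suppose first that $\cN\in C^1$. For $s\in[0,1]$ put $\cN^s:=f+s(\cN-f)$ and
\[
\Phi_s(y,p):=\Big((-\Delta)^{-1}\big(\Pi(p)-\cN^s(y)\big),\ (-\Delta)^{-1}\big(y-g-(\cN^s)'(y)p\big)\Big).
\]
This is a compact homotopy on $\mathcal B_i$. Its fixed points are $L$-stationary for $(\cN^s,g)$, so by Step 3 none lies on $\partial\mathcal B_i$ if $\epsilon$ is small. By (R1), $\Phi_0$ is Fr\'echet differentiable at its only fixed point $(\bar y_i,\bar p_i)$ in $\mathcal B_i$. By (R4), $1$ is not an eigenvalue of the derivative. The Leray--Schauder degree is therefore $\pm1$, and $\Phi_1$ has a fixed point in $\mathcal B_i$.

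A general $\cN$ is a uniform limit of $L$-Lipschitz $C^1$ functions. After halving $\epsilon_0$, the above applies to them. Their fixed points are bounded in $X^2$, and we pass to the limit in \eqref{Lkkt} as in Lemma \ref{lem:compact}. This completes the proof of (1).

\emph{Step 6: The count.} Let $d\ge3$, and let $(y_1,p_1),(y_2,p_2)\in\mathcal B_i$ be $L$-stationary. Put
\[
z:=y_1-y_2,\qquad\pi:=p_1-p_2,\qquad\delta:=\|z\|_{L^2}+\|\pi\|_{L^2}.
\]
The state equations give $\|z\|_Y\le C\delta$. The adjoint equations give
\[
-\Delta\pi=z-\cN'(y_1)\pi-(f'(y_1)-f'(y_2))p_2-(e'(y_1)-e'(y_2))p_2 .
\]
Testing with $\pi$ and using the first bound in Lemma \ref{lem:avg}(2), we obtain $\|\pi\|_{H^1}\le C\delta$. By \eqref{residual},
\[
\cE(y_2,p_2)-\cE(y_1,p_1)=\Big(\int_0^1e'(y_2+sz)z\,ds,\ \ e'(y_1)\pi+(e'(y_1)-e'(y_2))p_2\Big).
\]
Lemma \ref{lem:avg} bounds this by $o(1)\delta$ in $Y^*\times Y^*$. Then \eqref{stab} gives $\delta\le o(1)\delta$, and so $\delta=0$ for small $\epsilon$. Each $\mathcal B_i$ thus contains exactly one $L$-stationary pair, and by Step 3 there are no others.
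\end{proof}

\begin{remark}
Under its hypotheses, Theorem \ref{thm:main} settles three difficulties raised in \cite{DHP22}. Let $\cN$ be a ReLU network, and let $L$ bound the slopes in Remark \ref{rem:notions}.

First, by (2), $C$-stationarity and stationarity computed by backpropagation coincide, whatever the representation of the network.

Second, suppose that $\cN$ is nondecreasing. At a $C$-stationary control $u$, the directional derivative of the control-to-state map is linear, by (2) and \cite[Proposition 3.2]{DHPV}. The derivative of the reduced objective in a direction $h$ is then $\int_\Omega(p+\alpha u)h$. This is nonnegative on the tangent cone, so $u$ is $B$-stationary.

Third, the theorem applies to every canonical smoothing within distance $\epsilon_0$ of $f$. Its loss of monotonicity therefore creates no second state with values in $I$ at any stationary control.
\end{remark}

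\section{Counterexamples}\label{sec:ex}

\subsection{An exceptional target}
Genericity cannot be dropped, even if the true problem is strictly convex and the networks are monotone.

\begin{proposition}
Let $f(s)=s$ and $u_a<0<u_b$. There are $g\in C_c^\infty(\Omega)$, $t>0$ and a control $u$ with the following properties. The control is not stationary for $(P_f)$, but for every $\epsilon>0$ it is $C$-stationary for the network
\[
\cN(s)=s-\sigma(s-t)+\sigma(s-t-\epsilon),
\]
which is nondecreasing, $1$-Lipschitz, and within distance $\epsilon$ of $f$.
\end{proposition}

\begin{proof}
Let $K\subset\Omega$ be a closed ball, and put $y=t$ on $K$. Just outside $K$, let $y$ be the radial solution of $\alpha(\Delta-1)^2y+y=t$ with Cauchy data $(t,0,0,0)$ on $\partial K$. Its fourth radial derivative on $\partial K$ is $-t$, so $0<y<t$ there. After multiplication by a cutoff that equals one near $K$, the function $y\in C^{3,1}$ has compact support in $\Omega$, and $y<t$ outside $K$.

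Put $u:=-\Delta y+y$ and $p:=-\alpha u$. Put $g:=t$ on $K$ and $g:=y+\Delta p-p$ elsewhere. Then $g=t$ near $K$, so $g\in C_c^\infty(\Omega)$. All these functions are proportional to $t$, and we take $t$ so small that $u_a<u<u_b$. We have $\cN(y)=y$ and $-\Delta p+\chi p=y-g$ with $\chi=\one_{\Omega\setminus K}\in\partial\cN(y)$. Thus $u$ is $C$-stationary.

If $u$ were stationary for $(P_f)$, its adjoint state would be $-\alpha u=p$. But on $K$ we have $-\Delta p+p=-\alpha t$, whereas $y-g=0$.
\end{proof}

\subsection{Dependence on the space variable}
If the approximation may depend on $x$, spurious stationary points exist for generic smooth targets.

\begin{proposition}
Let Assumption \ref{ass} hold, and let $g\in C(\Ob)$ not vanish identically on $\partial\Omega$. There are a control $u$ and uniformly Lipschitz functions $\cN_\epsilon$ on $\Ob\times I$, nondecreasing in the second variable and with $|\cN_\epsilon-f|\le\epsilon$, such that $u$ satisfies the first-order system of $(P_{\cN_\epsilon})$ for every $\epsilon>0$, but not that of $(P_f)$.
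\end{proposition}

\begin{proof}
Schauder's fixed point theorem gives $(y,p)\in X^2$ with $y=S(\Pi(p))$ and
\[
-\Delta p+(f'(y)+1)p=y-g .
\]
This is the first-order system for
\[
\cN_\epsilon(x,s):=f(s)+\max\{-\epsilon,\min\{\epsilon,s-y(x)\}\}.
\]
Suppose that $u=\Pi(p)$ were stationary for $(P_f)$, with adjoint state $\bar p$. Near $\partial\Omega$ the bounds are inactive, so $p=\bar p$ there. Subtracting the two adjoint equations gives $p=0$, and then $g=y$, near $\partial\Omega$. Hence $g=0$ on $\partial\Omega$, a contradiction.
\end{proof}

\section{Conclusion}
For a smooth, monotone and autonomous law and a generic target, accurate values and bounded slopes are enough for a learned control problem to reproduce the stationary points of the true one. In dimensions $d\ge3$ it also reproduces their number. The state equation averages out derivative errors wherever the state is not flat, and generic targets admit no flat region with a wrong slope.

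The threshold $\epsilon_0$ comes from a compactness argument and is not explicit. We have not proved the exact count for $d=2$, and we have not treated laws $f$ that are nonsmooth or nonmonotone. The results concern the problem in function space, and it remains to determine how fine a discretization must be to inherit them.

\begin{thebibliography}{99}

\bibitem{And} J.~Andersson, \emph{On the regularity of a free boundary near contact points with a fixed boundary}, J. Differential Equations 232 (2007).

\bibitem{BEGJ} J.~Berner, D.~Elbr\"achter, P.~Grohs and A.~Jentzen, \emph{Towards a regularity theory for ReLU networks -- chain rule and global error estimates}, Proc. SampTA, 2019.

\bibitem{BP} J.~Bolte and E.~Pauwels, \emph{A mathematical model for automatic differentiation in machine learning}, Adv. Neural Inf. Process. Syst. 33 (2020).

\bibitem{Caf} L.~Caffarelli, \emph{The regularity of free boundaries in higher dimensions}, Acta Math. 139 (1977).

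\bibitem{CS} L.~Caffarelli and J.~Salazar, \emph{Solutions of fully nonlinear elliptic equations with patches of zero gradient: existence, regularity and convexity of level curves}, Trans. Amer. Math. Soc. 354 (2002).

\bibitem{CSS} L.~Caffarelli, J.~Salazar and H.~Shahgholian, \emph{Free-boundary regularity for a problem arising in superconductivity}, Arch. Ration. Mech. Anal. 171 (2004).

\bibitem{CV} F.~Cakoni and M.~Vogelius, \emph{Singularities almost always scatter: regularity results for non-scattering inhomogeneities}, Comm. Pure Appl. Math. 76 (2023).

\bibitem{CCMW} C.~Christof, C.~Clason, C.~Meyer and S.~Walther, \emph{Optimal control of a non-smooth semilinear elliptic equation}, Math. Control Relat. Fields 8 (2018).

\bibitem{DHP20} G.~Dong, M.~Hinterm\"uller and K.~Papafitsoros, \emph{Optimization with learning-informed differential equation constraints and its applications}, arXiv:2008.10893.

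\bibitem{DHP22} G.~Dong, M.~Hinterm\"uller and K.~Papafitsoros, \emph{A descent algorithm for the optimal control of ReLU neural network informed PDEs based on approximate directional derivatives}, arXiv:2210.07900.

\bibitem{DHPV} G.~Dong, M.~Hinterm\"uller, K.~Papafitsoros and K.~V\"olkner, \emph{First-order conditions for the optimal control of learning-informed nonsmooth PDEs}, arXiv:2206.00297.

\bibitem{EG} L.~C.~Evans and R.~F.~Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, 1992.

\bibitem{GT} D.~Gilbarg and N.~S.~Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, Springer, 2001.

\bibitem{Gong} X.~Gong, D.~Luo, T.~O'Leary-Roseberry, R.~Nicholson and O.~Ghattas, \emph{Shape derivative-informed neural operators with application to risk-averse shape optimization}, arXiv:2603.03211.

\bibitem{KN} D.~Kinderlehrer and L.~Nirenberg, \emph{Regularity in free boundary problems}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 4 (1977).

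\bibitem{PSU} A.~Petrosyan, H.~Shahgholian and N.~Uraltseva, \emph{Regularity of Free Boundaries in Obstacle-Type Problems}, Amer. Math. Soc., 2012.

\bibitem{RT} X.~Ros-Oton and D.~Torres-Latorre, \emph{New boundary Harnack inequalities with right hand side}, arXiv:2010.01064.

\bibitem{SS} M.~Salo and H.~Shahgholian, \emph{Free boundary methods and non-scattering phenomena}, Res. Math. Sci. 8 (2021).

\bibitem{ST} J.-C.~Saut and R.~Temam, \emph{Generic properties of nonlinear boundary value problems}, Comm. Partial Differential Equations 4 (1979).

\bibitem{Uhl} K.~Uhlenbeck, \emph{Generic properties of eigenfunctions}, Amer. J. Math. 98 (1976).

\end{thebibliography}
\end{document}
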